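# On the largest sample size for which small σ variances are attainable in proportional error linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lockhart and Navaratna showed that four estimators for proportional error regression share the nominal variance $\sigma^2(J^TJ)^{-1}$ as the relative error $\sigma$ tends to zero. Their large sample results for weighted and data weighted least squares require $n^{1/2}\sigma$ to be bounded. We determine how far any estimator can relax this restriction, uniformly over models whose mean is linear in an unrestricted number of parameters. The errors are independent, need not be identically distributed, are at most half the mean in size, and satisfy a moment bound.

If $\sigma$ is only an upper bound for the relative standard deviations, a mean squared error of the nominal order is attainable for every design if and only if $n\sigma^2$ is bounded. If the first $k\ge2$ moments of the standardized errors are normal, the nominal variance is asymptotically attainable for every design if and only if $n\sigma^{2k}\to0$. The lower bounds hold even for known $\sigma$, and use designs with many nuisance parameters.

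The thresholds are reached, without knowledge of $\sigma$, by a leverage adjustment of data weighted least squares. For lognormal or gamma errors with known small $\sigma$, a version of this estimator is exactly unbiased and has the nominal variance up to a factor $1+O(\sigma)$, for every linear design and every $n$.

## 1 Introduction

Small $\sigma$ asymptotics, introduced by Kadane [10], compare estimators at a fixed sample size. Lockhart and Navaratna [11] applied them to the model $y_i=f(x_i,\theta)(1+\sigma\epsilon_i)$ used in thermoluminescence dating. They found that maximum likelihood, quasi likelihood, weighted least squares and data weighted least squares (DWLS) agree to first order. DWLS takes the weights $y_i^{-2}$ and is the simplest of the four, but its normal approximation was obtained only for bounded $n^{1/2}\sigma$. They also considered errors with four normal moments, and relative errors that differ between segments of the data.

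We ask how large $n$ can be before *no* estimator attains this common first order variance. For a fixed number of parameters and a regular design there is no restriction, since the weights can be estimated from fitted values [9]. When the number of parameters grows with $n$, as in the examples of Neyman and Scott [13], fitted values need not be much more accurate than the responses. We show that the limit is then set by the number $k$ of error moments that are specified. It is $n\asymp\sigma^{-2k}$ in the worst linear design. The case $k=1$ gives the condition of [11], and four normal moments give $n\asymp\sigma^{-8}$.

DWLS is also known as percentage regression [14]. The first term of our adjustment subtracts the order $\sigma^2$ bias found in [11]. For Poisson counts, corrections to data weighting were proposed by Mighell [12] and Ji et al. [8]. Baby et al. [2] obtained near optimal rates in heteroscedastic linear regression, with upper bounds that cover multiplicative noise. They assume a Gaussian random design and lose logarithmic factors. Bonhomme et al. [3] remove incidental parameter bias to any order in moment condition models, using independent copies of each unit's data. Our construction needs no replication, holds for every linear design with leading constant one, and is matched by lower bounds.

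Section 2 defines the adjusted estimator and bounds its bias and standard error. Section 3 proves the lower bounds and identifies the thresholds. Section 4 gives explicit formulae in an example, and Section 5 discusses what remains open. Two variance calculations are in the Appendix.

## 2 Proportional error linear model and adjusted estimating equations

Let
$$y_i=f_iu_i,\qquad f_i=x_i^T\theta>0,\qquad u_i=1+\sigma\epsilon_i,\qquad i=1,\dots,n,$$
with independent $\epsilon_i$. The matrix $X$ with rows $x_i^T$ has full column rank $p$, and $\nu=n-p$. The target is $\gamma=c^T\theta$, where $c\ne0$. As in [11], $J$ has rows $x_i^T/f_i$. Put
$$a^0=J(J^TJ)^{-1}c,\qquad v=|a^0|^2=c^T(J^TJ)^{-1}c,\qquad L=\sum_i a^0_i\epsilon_i .$$
The four estimators of [11] have first order error $\sigma L$, and we call $\sigma^2v$ the nominal variance.

Let $\varphi$ be the standard normal density and $\mu_l$ its moments. Fix $k\ge1$ and $M\ge3\int|z|^{k+3}\varphi(z)\,dz$. The class $\mathcal F_k$ consists of the laws with
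$$E\epsilon^l=\mu_l\quad(1\le l\le k),\qquad E\epsilon^2\le1,\qquad E|\epsilon|^{k+3}\le M,\qquad|\sigma\epsilon|\le\tfrac12 .$$
Each $\epsilon_i$ may have its own law. For $k=1$, the relative standard deviations may differ and $\sigma$ bounds them.

The positive constants $C$, $c_0$ and $\sigma_0$ depend only on $k$ and $M$. In particular, they do not depend on $n,p,X,c$ or $\theta$. Their values may change from line to line, and we assume $\sigma\le\sigma_0$ throughout.

Let $Z$ have rows $x_i^T/y_i$, and define
$$Q=I-Z(Z^TZ)^{-1}Z^T,\qquad d_i=Q_{ii},\qquad r=Q\mathbf 1 .$$
The DWLS estimator is $(Z^TZ)^{-1}Z^T\mathbf 1$. Its relative residuals are $r_i$ and its leverages are $1-d_i$. Note that $0\le d_i\le1$, $\sum_id_i=\nu$, $\sum_iQ_{ij}^2=d_j$ and $\sum_ir_i=|r|^2$.

Put $\Phi_s(z)=\sum_{l=0}^k\binom zl\mu_ls^l$. Let $P_s(z)$ be the power series in $s$ of $\Phi_s(z)/\Phi_s(z+1)$, truncated after $s^k$. It is a polynomial in $z$ and $s^2$, with $P_s(0)=1$. Define polynomials in $d$ by $A_0=1$, $B_0=0$ and
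$$A_{l+1}=2d(1-d)A_l'-2dA_l,\qquad B_{l+1}=2d(1-d)B_l'-B_l+dA_l .$$
Both vanish at $d=0$ for $l\ge1$. Obtain $q_s(d)$ and $\tilde q_s(d)$ from $P_s(z)$ by replacing $z^l$ with $A_l(d)$ and $B_l(d)$ respectively. For $k\ge2$,
$$q_s(d)=1+2s^2d+O(s^4d),\qquad \tilde q_s(d)=-s^2d+O(s^4d).\tag{1}$$
Set
$$\hat\theta_s=\Big(\sum_i\frac{x_ix_i^T}{y_i^2}\Big)^{-1}\sum_i\frac{x_i}{y_i}\,q_s(d_i),\qquad G(s)=\sum_i\{r_iq_s(d_i)+\tilde q_s(d_i)\}.\tag{2}$$
Let $\hat\sigma$ be the smallest minimizer of $|G|$ on $[0,s_0]$, where $s_0$ is a small constant depending only on $k$. The **adjusted estimator** is $\hat\theta=\hat\theta_{\hat\sigma}$. It needs one weighted fit and one scalar equation. For $k=1$ we have $q_s=1$, and it is DWLS itself.

### 2.1 Bias of the adjusted estimator

Write
$$b=Z(Z^TZ)^{-1}c,\qquad a_i=b_i/u_i,\qquad\alpha_i=r_i/u_i .$$
Since $Z\theta$ has entries $1/u_i$, we have $\sum a_i=\gamma$ and $\sum\alpha_i=0$. Hence the variables
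$$\xi_i=b_iq_\sigma(d_i)-a_i-\sigma a_i^0\epsilon_i,\qquad\zeta_i=r_iq_\sigma(d_i)+\tilde q_\sigma(d_i)-\alpha_i$$
satisfy
$$\sum_i\xi_i=c^T\hat\theta_\sigma-\gamma-\sigma L,\qquad\sum_i\zeta_i=G(\sigma).\tag{3}$$

Regard these quantities as functions of $u$, and let $D_j=u_j\,\partial/\partial u_j$. Differentiating $Z=\operatorname{diag}(u)^{-1}J$ gives
$$\begin{aligned}D_jQ_{il}&=(\delta_{ij}+\delta_{lj})Q_{il}-2Q_{ij}Q_{jl},\\ D_jb_i&=\delta_{ij}b_i-2Q_{ij}b_j,\\ D_jr_i&=\delta_{ij}r_i+Q_{ij}(1-2r_j).\end{aligned}\tag{4}$$
In particular $D_id_i=2d_i(1-d_i)$ and $D_ia_i=-2d_ia_i$. By induction,
$$u_iD_i^la_i=b_iA_l(d_i),\qquad u_iD_i^l\alpha_i=r_iA_l(d_i)+B_l(d_i).\tag{5}$$

Now consider a single $u=1+\sigma\epsilon$ with law in $\mathcal F_k$, and write $D=u\,d/du$. For smooth $h$ on $[\frac12,\frac32]$,
$$\big|E\{uP_\sigma(D)h(u)-h(u)\}\big|\le C\sigma^{k+1}\max_{1\le l\le C}\ \sup|D^lh|.\tag{6}$$
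This is an approximate identity of the Stein–Hudson type [7]. To prove it, note that a constant $h$ contributes zero, so we may assume $h(1)=0$. For smooth $F$, Taylor's theorem gives
$$EF(u)=\{\Phi_\sigma(D)F\}(1)+O\big(\sigma^{k+1}\sup|F^{(k+1)}|\big).$$
Take $F=uP_\sigma(D)h-h$ and use $D(uh)=u(D+1)h$. The main term becomes
$$\big[\{\Phi_\sigma(D+1)P_\sigma(D)-\Phi_\sigma(D)\}h\big](1).$$
The coefficients of this polynomial in $D$ are $O(\sigma^{k+1})$ by the definition of $P_\sigma$. This proves (6).

Let $E_i$ denote expectation over $u_i$ alone. By (4), the functions $d_i$, $|b_i|$ and $1+|r_i|$ change by bounded factors as $u_i$ ranges over $[\frac12,\frac32]$. Applying (5) and (6) to $a_i$ and $\alpha_i$ therefore gives
$$|E_i\xi_i|\le C\sigma^{k+1}d_i|b_i|,\qquad|E_i\zeta_i|\le C\sigma^{k+1}d_i(1+|r_i|).\tag{7}$$

### 2.2 Standard error of the adjusted estimator

The vector $b$ is the shortest solution of $Z^Tb=c$, and $(u_ia_i^0)_i$ is another solution. Also $|r|^2\le4\min_\vartheta|u-J\vartheta|^2$ when all $u_i\ge\frac12$. Thus, for errors in $\mathcal F_k$,
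$$|b|^2\le\sum_i(u_ia_i^0)^2\le\tfrac94v,\qquad E|r|^2\le4\nu\sigma^2.\tag{8}$$
The Appendix proves that
$$E\Big\{\sum_i(\xi_i-E_i\xi_i)\Big\}^2\le C\sigma^4v,\qquad E\Big\{\sum_i(\zeta_i-E_i\zeta_i)\Big\}^2\le C\nu\sigma^4.\tag{9}$$

**Result 1.** *For every linear design and independent errors with laws in $\mathcal F_k$, the adjusted estimator, which does not use $\sigma$, satisfies*
$$E\big(c^T\hat\theta-\gamma-\sigma L\big)^2\le C\sigma^2v\,(\sigma^2+\nu\sigma^{2k}).$$

***Proof.*** Combine (3) with (7)–(9), using the Cauchy–Schwarz inequality and $\sum d_i^2\le\nu$. This gives the stated bound for $\hat\theta_\sigma$, and also
$$EG(\sigma)^2\le C(\nu\sigma^4+\nu^2\sigma^{2k+2}).\tag{10}$$
If $k=1$ or $\nu=0$, then $\hat\theta=\hat\theta_\sigma$ and we are done. Otherwise we claim that
$$\nu|\hat\sigma^2-\sigma^2|\le C|G(\sigma)|.\tag{11}$$

The polynomial expansions (1) give, on $[0,s_0]$,
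$$\partial G/\partial(s^2)=-\nu+O(\nu^{1/2}|r|+s_0^2\nu).$$
Choose $s_0$ and $c_0$ so that this derivative is at most $-\nu/2$ whenever $|r|^2\le c_0\nu$, and take $\sigma_0\le s_0$. In that case (11) follows from $|G(\hat\sigma)|\le|G(\sigma)|$. If instead $|r|^2>c_0\nu$, then for small $\sigma_0$
$$G(\sigma)\ge|r|^2-C\sigma^2(\nu+\nu^{1/2}|r|)\ge c_0\nu/2,$$
and (11) follows from $|\hat\sigma^2-\sigma^2|\le s_0^2$.

Finally, by (1), (8) and (11),
$$|c^T(\hat\theta-\hat\theta_\sigma)|\le C|\hat\sigma^2-\sigma^2|\sum_id_i|b_i|\le C(v/\nu)^{1/2}|G(\sigma)|.$$
Now (10) completes the proof. ∎

For two standard error laws the adjustment can be made exact. Suppose that the $u_i$ are lognormal or gamma, with mean one and variance $\sigma^2$. Put
$$q(d)=E\,\frac1{1-d+\rho^2d},\tag{12}$$
where $\rho$ is the constant $(1+\sigma^2)^{-1}$ in the lognormal case, and $\rho\sim\mathrm{Beta}(\sigma^{-2},1)$ in the gamma case.

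**Result 2.** *For lognormal or gamma errors with known $\sigma\le\sigma_0$, let $\tilde\theta$ be the estimator in (2) with the function $q$ of (12). For every linear design, whatever $n$ and $p$,*
$$E\tilde\theta=\theta,\qquad\big|\operatorname{Var}(c^T\tilde\theta)-\sigma^2v\big|\le C\sigma^3v .$$

***Proof.*** Solving $D_id_i=2d_i(1-d_i)$ and $D_ia_i=-2d_ia_i$, with the other coordinates fixed, gives
$$a_i(\rho u_i)=\frac{a_i(u_i)}{1-d_i+\rho^2d_i}.$$
Let $u^*$ have the size biased law, so that $Eh(u^*)=E\{uh(u)\}$. In both families $\rho u^*$ has the law of $u$ when $\rho$ is independent of $u^*$; see [1] for size biasing. Indeed, size biasing multiplies the lognormal variable by $1+\sigma^2$, and it raises the gamma shape by one. Therefore
$$E_i\{b_iq(d_i)\}=E\,a_i(\rho u^*)=E_ia_i,$$
and so $E_i\xi_i=0$. By (3), the estimator is unbiased.

We have $|q-1|+|q'|\le C\sigma^2$ on $[0,1]$. The Appendix proves the first bound in (9) for any such $q$ and for these error laws. Hence $E(c^T\tilde\theta-\gamma-\sigma L)^2\le C\sigma^4v$. Since $EL^2=v$, the variance bound follows. ∎

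## 3 Large sample small sigma behaviour of arbitrary estimators

The best possible risk, relative to the nominal variance and in the worst design, is
$$R_k(n,p,\sigma)=\sup_{X,c}\ \inf_T\ \sup_{\theta;\,F_1,\dots,F_n\in\mathcal F_k}\frac{E(T-c^T\theta)^2}{\sigma^2v}.$$
Here $F_i$ is the law of $\epsilon_i$, and $T$ is any measurable estimator. It may depend on $X$, $c$ and $\sigma$. Since $EL^2\le v$, Result 1 gives
$$R_k(n,p,\sigma)\le\{1+C(\sigma+\nu^{1/2}\sigma^k)\}^2.\tag{13}$$

For the lower bounds, put $\ell=\min(p,n-p)$ and assume $\ell\ge k+2$. We use $N=\lfloor\ell/(k+2)\rfloor$ groups of $k+1$ observations. Each group has $k$ nuisance parameters, and the target $\gamma$ is common to all groups. The remaining observations and parameters form a separate one way layout. We hold their distribution fixed, so they carry no information and can be conditioned on.

### 3.1 Large sample small σ behaviour with unequal relative errors

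**Result 3.** *For $\ell\ge3$,*
$$R_1(n,p,\sigma)\ge c_0\,\ell\,\sigma^2 .$$
*This holds even if $|\epsilon_i|\le1$ and every relative standard deviation lies between $\sigma/2$ and $\sigma$.*

***Proof.*** Let group $j$ have means $(\lambda_j,\lambda_j+\gamma)$. Then $1/v=\sum_j(f_{j1}^2+f_{j2}^2)^{-1}$. We construct one distribution of the data that arises from two different values of $\gamma$. The construction is a version of the two envelope paradox [4].

Put $\rho=1+\sigma/4$ and $\Delta=(\rho-1)^2/\{\rho(1+\rho)\}$. For $l\ge0$ let
$$\pi_l=(\rho-1)\rho^{-l-1},\qquad t_l=\frac{\Delta(\pi_0+\dots+\pi_l)}{\rho^{l+1}-\rho^l},$$
and set $t_{-1}=0$. The choice of $\Delta$ ensures $t_l+t_{l-1}\le\pi_l$.

Define an exchangeable pair $(S,S')$ by giving probability $t_l$ to each of $(\rho^l,\rho^{l+1})$ and $(\rho^{l+1},\rho^l)$, and probability $\pi_l-t_l-t_{l-1}$ to $(\rho^l,\rho^l)$. Then $P(S=\rho^l)=\pi_l$, and
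$$E(S'\mid S)=S+\Delta,\qquad E(S\mid S')=S'+\Delta .$$
There is no contradiction here, because $ES=\infty$.

Take independent copies $(S_j,S_j')$. Obtain the responses of group $j$ by multiplying $S_j$ and $S'_j$ by independent factors, each equally likely to be $1-\sigma/2$ or $1+\sigma/2$.

Given all the $S_j$, the responses are independent with means $(S_j,S_j+\Delta)$, so that $\gamma=\Delta$. Moreover
$$|S'/(S+\Delta)-1|\le\rho-1+\Delta\le\sigma/3 .$$
Thus every relative error is at most $\sigma$ in size, and has standard deviation at least $\sigma/2$. Given all the $S'_j$, the same statements hold with means $(S_j'+\Delta,S_j')$ and $\gamma=-\Delta$.

In both descriptions the means in group $j$ are at most $2S_j$. Hence $1/v\ge W/8$, where $W=\sum_jS_j^{-2}$. An estimator $T$ with maximum relative risk $R$ therefore satisfies, for both signs,
$$8R\sigma^2\ge E\{(T\pm\Delta)^2W\}.$$
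Averaging the two inequalities gives $8R\sigma^2\ge\Delta^2EW$. Finally, $EW=N/(1+\rho^{-1}+\rho^{-2})\ge N/3$ and $\Delta\ge\sigma^2/48$. ∎

### 3.2 Large sample small σ behaviour with k normal moments

We first fix a nearly normal member of $\mathcal F_k$, for $k\ge2$. Choose smooth functions $h_0,\dots,h_k$, supported in $(-1,1)$, with $\int z^lh_j(z)\,dz=\delta_{lj}$ for $0\le l\le k$. Choose a smooth cutoff $0\le\kappa\le1$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put
$$g(z)=\varphi(z)\kappa(\sigma z)^2+\sum_{l=0}^kh_l(z)\int x^l\varphi(x)\{1-\kappa(\sigma x)^2\}\,dx .$$
The coefficients of the $h_l$, and also $\int|g-\varphi|$, are smaller than any power of $\sigma$. For small $\sigma$, therefore, $g$ is a smooth density with $k$ normal moments. It satisfies $g\le\frac32\varphi$ everywhere, $g\ge\frac12\varphi(1)$ on $[-1,1]$, and
$$\int(g'/g+z)^2g\,dz\le C\sigma^2.\tag{14}$$

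**Result 4.** *For $k\ge2$ and $\ell\ge k+2$,*
$$R_k(n,p,\sigma)\ge1+c_0\min(1,\ell\sigma^{2k})-C(\sigma+\ell^{-1}).$$
*This holds even if every error density lies between $g/2$ and $2g$.*

***Proof.*** We perturb the error laws by an amount of order one while preserving $k$ moments. After averaging over the nuisance parameters, the perturbation will have only a small effect, and that effect partly imitates a change in $\gamma$ of order $\sigma^{k+1}$.

*The design.* Let $m=k+1$ and $\mathcal T=\{\lambda\in\mathbb R^m:\sum\lambda_i=0\}$. Each group has mean vector $f=\lambda+\gamma\mathbf 1$, with its own $\lambda\in\mathcal T$. The nominal variance is that of the best linear combination of the group averages, so
$$1/v=\sum_{j=1}^Nw_\gamma(\lambda^{(j)}),\qquad w_\gamma(\lambda)=\frac{m^2}{|f|^2}=\frac{m^2}{m\gamma^2+|\lambda|^2}.$$

Restrict $\gamma$ to $[1,1+\sigma]$. Draw the $\lambda^{(j)}$ independently from a fixed density $\pi$ on $\mathcal T$ that has a smooth square root and is positive exactly on $|\lambda|<\frac12$. Put $\bar w=\int\pi w_1$. Since $w_\gamma$ is bounded above and away from zero, a second order expansion of the reciprocal gives
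$$Ev\le\frac{1+C\sigma+C/N}{N\bar w}.\tag{15}$$

*An identity.* Define the polynomials
$$V(z)=\prod_{i<j}(z_i-z_j),\qquad V_i(z)=V(z)\Big/\prod_{j\ne i}(z_i-z_j).$$
The Lagrange interpolant of $x^m$ at $z_1,\dots,z_m$ is $x^m-\prod(x-z_i)$. Comparing coefficients of $x^{m-1}$ gives
$$\sum_iV_i(z)z_i^m=V(z)\sum_iz_i .$$
Write $\partial_i=\partial/\partial f_i$. The operators $V(\partial)$ and $V_i(\partial)$ differentiate only along $\mathcal T$.

Let $\chi$ be smooth, with compact support in $|\lambda|<\frac12$. Put $\psi=V(-\partial)\chi$ and $\chi_i=V_i(-\partial)\chi$. Integration by parts shows that, for smooth $F$,
$$\sum_i\int\chi_i(\lambda)\,(\partial_i^mF)(\lambda+\gamma\mathbf 1)\,d\lambda=\int\psi(\lambda)\,\partial_\gamma\{F(\lambda+\gamma\mathbf 1)\}\,d\lambda.\tag{16}$$

With $t=\binom m2$, repeated differentiation gives
$$V(\partial)w_1=\frac{m^2(-2)^t\,t!\,V(\lambda)}{(m+|\lambda|^2)^{t+1}}+\frac{\text{a polynomial}}{(m+|\lambda|^2)^t}.$$
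This is not identically zero, since $m+|\lambda|^2$ cannot divide a product of nonzero linear forms. We may therefore fix $\chi$ so that
$$\int\psi w_1=\int\chi\,V(\partial)w_1=1.\tag{17}$$

*The error laws.* Let $\tilde g=\sum_{l=0}^k\mu_lh_l$. This signed function has the normal moments up to order $k$, and $|\tilde g|\le Cg$. With $\epsilon_i=(y_i/f_i-1)/\sigma$, put
$$K(y\mid f)=\prod_{i=1}^m\frac{g(\epsilon_i)}{\sigma f_i},\qquad\tilde K(y\mid f)=\prod_{i=1}^m\frac{\tilde g(\epsilon_i)}{\sigma f_i}.$$
Applying $\sigma f_i\partial_i$ to a factor $h(\epsilon_i)/(\sigma f_i)$ replaces $h(z)$ with $-\{(1+\sigma z)h(z)\}'$. Consequently
$$|\partial_\gamma^l\tilde K|\le C\sigma^{-l}K\qquad(l=1,2).\tag{18}$$
Likewise, $\sigma^m\partial_i^m\tilde K$ is obtained from $\tilde K$ by replacing $\tilde g(\epsilon_i)$ with a uniformly bounded function $\omega_i(\epsilon_i)$ supported in $[-1,1]$. The moments of $\omega_i$ of orders $0,\dots,k$ vanish. This is because $\int y_i^l\tilde K\,dy$ is a multiple of $f_i^l$, which $\partial_i^m$ annihilates for $l\le k$.

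Given $\lambda$ and a real parameter $\eta$, choose an index $i$ uniformly from $\{1,\dots,m\}$, and choose independent fair signs $\varsigma_j$ for $j\ne i$. Give $\epsilon_j$, for $j\ne i$, the density $g+\beta\varsigma_j(\tilde g-g)$. Give $\epsilon_i$ the density
$$g+m\eta\,\frac{\chi_i(\lambda)}{\pi(\lambda)}\prod_{j\ne i}\Big(1+\frac{\varsigma_j}\beta\Big)\,\omega_i .$$
Fix first $\beta>0$ and then $\eta_0>0$ small enough. For $|\eta|\le\eta_0$, all these densities lie between $g/2$ and $2g$ and belong to $\mathcal F_k$. The choices are made independently in each group.

The average of $(1+\varsigma/\beta)\{g+\beta\varsigma(\tilde g-g)\}$ over a fair sign $\varsigma$ is $\tilde g$. So, given $\lambda$, a group has density $K+\eta\sigma^m\sum_i(\chi_i/\pi)\partial_i^m\tilde K$. By (16), its marginal density is exactly
$$H_{\gamma,\eta}(y)=\int\big(\pi K+\eta\sigma^m\psi\,\partial_\gamma\tilde K\big)\,d\lambda.\tag{19}$$
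By (18), $H_{\gamma,\eta}\ge(1-C\sigma^k)H_{\gamma,0}$.

*The information.* For $0\le\tau\le1$, let $\mathcal D=\partial_\gamma-\tau\sigma^{-m}\partial_\eta$. Put $e_i=mf_i^2/|f|^2$, so that $\mathbf 1-e\in\mathcal T$. Integrating by parts along $\mathcal T$,
$$\int\pi\,\partial_\gamma K\,d\lambda=\int\Big[\pi\sum_ie_i\partial_iK-K\operatorname{div}_{\mathcal T}\{\pi(\mathbf 1-e)\}\Big]d\lambda .$$
Together with (14), (18) and (19), this gives
$$\sigma\mathcal DH_{\gamma,\eta}=\int\pi K\Big(U-\tau\frac\psi\pi\tilde U+U_0\Big)d\lambda,$$
where
$$U=\frac m{|f|^2}\sum_if_i\epsilon_i,\qquad\tilde U=\frac{\sigma\,\partial_\gamma\tilde K}K .$$
Under the joint density $\pi K$, the variable $\tilde U$ is bounded and $EU_0^2\le C\sigma^2$. Also $E(U^2\mid\lambda)=w_\gamma$. Since $\int\tilde K\,dy=1$ and $\int y_i\tilde K\,dy=f_i$,
$$E(U\tilde U\mid\lambda)=\frac m{|f|^2}\sum_i\int(y_i-f_i)\,\partial_\gamma\tilde K\,dy=w_\gamma .$$
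The Cauchy–Schwarz inequality in $\lambda$ and (17) now yield
$$\sigma^2\int\frac{(\mathcal DH_{\gamma,\eta})^2}{H_{\gamma,\eta}}\,dy\le\bar w-2\tau+C\tau^2+C\sigma.\tag{20}$$

*The risk.* Give $\gamma$ and $\eta$ independent priors, by rescaling a fixed squared smooth bump to $(1,1+\sigma)$ and to $(-\eta_0,\eta_0)$. The prior information in the direction $\mathcal D$ is at most $C\sigma^{-2}+C\tau^2\sigma^{-2m}$.

Let $\Pi$ be the joint density of $\gamma$, $\eta$ and the $N$ groups. Integration by parts gives $\int(T-\gamma)\mathcal D\Pi=1$. The Cauchy–Schwarz inequality then gives the van Trees bound [6], which by (20) reads
$$\frac1{E(T-\gamma)^2}\le\int\frac{(\mathcal D\Pi)^2}\Pi\le\frac N{\sigma^2}\Big\{\bar w-2\tau+C\tau^2\Big(1+\frac1{N\sigma^{2k}}\Big)+C\sigma+\frac CN\Big\}.$$
Take $\tau=c_0\min(1,N\sigma^{2k})$, with $c_0$ so small that the two terms in $\tau$ sum to at most $-\tau$. If $T$ has maximum relative risk $R$, then $E(T-\gamma)^2\le R\sigma^2Ev$. With (15), we obtain
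$$R\ge1+\tau/\bar w-C(\sigma+N^{-1}).$$
Since $N\asymp\ell$, the result follows. ∎

### 3.3 The trade-off between sample size and measurement error

Write $R_k(n,\sigma)=\max_pR_k(n,p,\sigma)$.

**Result 5.** *Let $n\to\infty$ and $\sigma\to0$.*

*(a) $R_1(n,\sigma)$ is bounded if and only if $n^{1/2}\sigma$ is bounded. In that case DWLS has bounded relative risk over all linear designs.*

*(b) For $k\ge2$, $R_k(n,\sigma)\to1$ if and only if $n\sigma^{2k}\to0$. In that case the adjusted estimator has relative risk tending to one, uniformly over all linear designs.*

***Proof.*** Sufficiency follows from Result 1 and (13). For necessity, and for the lower limit of one in (b), apply Results 3 and 4 with $p=\lfloor n/2\rfloor$. ∎

The same argument applies when $p/n$ is restricted to any closed interval inside $(0,1)$. Exactly normal errors are unbounded, but Result 1 still gives their limiting distribution.

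**Result 6.** *Let the $\epsilon_i$ be independent standard normal and fix $k\ge2$. If $\sigma\to0$ and $n\sigma^{2k}\to0$, then along every sequence of linear designs, parameters and targets,*
$$\frac{c^T\hat\theta-\gamma}{\sigma v^{1/2}}\Rightarrow N(0,1).$$

***Proof.*** Since $n\int|g-\varphi|\to0$, the errors can be coupled with errors of density $g$ so that the two samples agree with probability tending to one. Apply Result 1 to the second sample. In the first sample, $L/v^{1/2}$ is exactly standard normal. ∎

## 4 Worked example

Take $k=4$, the moment assumption of [11]. Expanding $\Phi_s(z)/\Phi_s(z+1)$ gives $P_s(z)=1-s^2z+s^4(2z^2-z)$. Hence
$$q_s(d)=1+2s^2d+s^4(16d^2-6d),\qquad\tilde q_s(d)=-s^2d+s^4(d-8d^2).$$
The term $2s^2d$ removes the DWLS bias tabulated in [11].

Consider the paired design of Section 3.1, in which a common signal $\gamma$ is measured over backgrounds $\lambda_j$. Let $W_j$ be proportional to $(y_{j1}^2+y_{j2}^2)^{-1}$, with $\sum W_j=1$. Then
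$$d_{ji}=\frac{(1-W_j)\,y_{ji}^2}{y_{j1}^2+y_{j2}^2},\qquad\hat\gamma=\sum_jW_j\{y_{j2}\,q_{\hat\sigma}(d_{j2})-y_{j1}\,q_{\hat\sigma}(d_{j1})\}.$$
For lognormal errors with known $\sigma$, replacing $q_{\hat\sigma}(d)$ with $\{1-d+d(1+\sigma^2)^{-2}\}^{-1}$ makes this estimator exactly unbiased.

The dating data in [11] have $\sigma\approx0.035$. The scales $\sigma^{-2k}$ for $k=1,2,4$ are then about $8\times10^2$, $7\times10^5$ and $4\times10^{11}$. These figures illustrate the powers of $\sigma$ only, since we have not evaluated the constants.

## 5 Concluding remarks and Discussion

When relative errors may differ between observations and nuisance parameters are numerous, no estimator can dispense with the condition that $n^{1/2}\sigma$ be bounded. Each further normal moment multiplies the threshold sample size by $\sigma^{-2}$. For a known lognormal or gamma law, the restriction disappears.

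The lower bounds apply to every class of regression models that contains the linear ones, but the construction is proved only for linear means. When $p$ is much smaller than $n$, a gap remains between the quantity $p\sigma^{2k}$ in the lower bounds and $(n-p)\sigma^{2k}$ in the upper bound. For $k\ge2$ we have shown a loss of at least a constant factor beyond the threshold, and have not determined whether the loss is unbounded. Finally, both lower bounds let the error law vary between observations. They do not settle the case of a single unknown law.

## Appendix

We prove (9). Write $\bar u_i=\max(u_i,1/u_i)$. For the first bound we use only that $E\epsilon_i=0$, $E\epsilon_i^2\le1$, $|q-1|+|q'|\le C\sigma^2$, and
$$E\{(1+\epsilon_i^4)\,\bar u_i^{\,t}\}\le C$$
for a sufficiently large absolute constant $t$. These conditions hold in $\mathcal F_k$. For small $\sigma$ they also hold in the setting of Result 2.

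**A variance inequality.** Let $h^{(j)}$ denote $h$ with $u_j$ set to one. The operators $\Delta_i=I-E_i$ are commuting orthogonal projections. Hence, for $i\ne j$,
$$E(\Delta_i\xi_i\,\Delta_j\xi_j)=E(\Delta_i\Delta_j\xi_i\;\Delta_i\Delta_j\xi_j)\le\tfrac12E(\Delta_j\xi_i)^2+\tfrac12E(\Delta_i\xi_j)^2 .$$
Since $\Delta_j\xi_i=\Delta_j(\xi_i-\xi_i^{(j)})$, it follows that
$$E\Big(\sum_i\Delta_i\xi_i\Big)^2\le\sum_iE\xi_i^2+\sum_{i\ne j}E(\xi_i-\xi_i^{(j)})^2.\tag{A1}$$
This is a standard estimate for a discrete divergence; compare [5].

**Stable functions.** Call $\Lambda\ge0$ *stable in $u_i$* if $|D_i\Lambda|\le C\Lambda$ with an absolute constant $C$. By (4):

- $a_i^2$, $b_i^2$ and $r_i^2+d_i^2$ are stable in $u_i$;
- for $i\ne j$, the functions $Q_{ij}^2(b_i^2+b_j^2)$ and $Q_{ij}^2(1+r_i^2+r_j^2)$ are stable in both $u_i$ and $u_j$.

Between $1$ and $u_i$, a stable function stays within a factor $\bar u_i^{\,C}$ of $\Lambda^{(i)}$, which is independent of $u_i$. Therefore
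$$E\{(1+\epsilon_i^4)\,\bar u_i^{\,C}\Lambda\}\le CE\Lambda^{(i)}\le CE\Lambda.\tag{A2}$$
If $(D_ih)^2\le\Lambda$ with $\Lambda$ stable in $u_i$, integration in $\log u_i$ gives
$$(h-h^{(i)})^2\le\sigma^2\epsilon_i^2\,\bar u_i^{\,C}\Lambda.\tag{A3}$$
Also $E(\epsilon_ih^{(i)})^2\le E(u_ih^{(i)})^2$, because $E\epsilon_i^2\le1\le Eu_i^2$. Passing from $h$ to $h^{(i)}$ and back by (A2) and (A3), we obtain
$$E(\epsilon_ih)^2\le4E(u_ih)^2+C\sigma^2E\Lambda.\tag{A4}$$

**The first bound.** Let $h=a^0-a$, so that $J^Th=0$. Both $a^0$ and $(u_i^2a_i)_i$ lie in the column space of $J$. Hence
$$\sum_iu_i^2h_i^2=\sum_i(u_i^2-1)a_i^0h_i .$$
By the Cauchy–Schwarz inequality,
$$E\sum_iu_i^2h_i^2\le\sum_i(a_i^0)^2E(u_i-u_i^{-1})^2\le C\sigma^2v .$$
The inequality $|b|^2\le\sum(u_ia_i^0)^2$ holds for all positive $u$. It gives $E|b|^2\le2v$, and then (A2) gives $E|a|^2\le Cv$. Now
$$\xi_i=-\sigma\epsilon_ih_i+b_i\{q(d_i)-1\}.$$
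Applying (A4) to $h_i$ with $\Lambda=4a_i^2$, we find $\sum E\xi_i^2\le C\sigma^4v$.

For $j\ne i$, (4) gives
$$D_j\xi_i=-2Q_{ij}b_j\{\sigma\epsilon_i/u_i+q(d_i)-1\}-2Q_{ij}^2b_iq'(d_i).$$
Its square is at most $C\sigma^2(1+\epsilon_i^2/u_i^2)Q_{ij}^2(b_i^2+b_j^2)$. Apply (A3) and (A2) in $u_j$, and then (A2) in $u_i$. This yields
$$\sum_{i\ne j}E(\xi_i-\xi_i^{(j)})^2\le C\sigma^4E\sum_{i,j}Q_{ij}^2(b_i^2+b_j^2)\le C\sigma^4v .$$
By (A1), the first bound in (9) follows.

**The second bound.** Here the errors are in $\mathcal F_k$, and
$$\zeta_i=\sigma\epsilon_ir_i/u_i+r_i\{q_\sigma(d_i)-1\}+\tilde q_\sigma(d_i).$$
Apply (A4) to $r_i$ with $\Lambda=2(r_i^2+d_i^2)$. With (1) and (8), this gives $\sum E\zeta_i^2\le C\nu\sigma^4$. For $j\ne i$,
$$D_j\zeta_i=Q_{ij}(1-2r_j)\{\sigma\epsilon_i/u_i+q_\sigma(d_i)-1\}-2Q_{ij}^2\{r_iq_\sigma'(d_i)+\tilde q_\sigma'(d_i)\}.$$
Its square is at most $C\sigma^2(1+\epsilon_i^2)Q_{ij}^2(1+r_i^2+r_j^2)$. As before,
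$$\sum_{i\ne j}E(\zeta_i-\zeta_i^{(j)})^2\le C\sigma^4(\nu+E|r|^2)\le C\nu\sigma^4 .$$
Inequality (A1), applied to the $\zeta_i$, completes the proof. ∎
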